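# A Short Proof of the Vertex Addition Theorem for Affine Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Chen, Wang, Li and Shen showed that a planar affine framework in general position, with a spanning 3-lateration subgraph and affinely spanning leaders, remains universally rigid and affinely localizable when a new vertex is joined to three existing ones. We give a short, self-contained proof of this theorem and of the matrix properties established with it. The proof works in every dimension $d$, with $d+1$ in place of three. It uses a single induction hypothesis: arbitrary values on the non-edges extend to a positive semidefinite matrix whose null space consists of the affine functions. Prescribing zeros produces a stress matrix, and prescribing the changes in squared distances proves universal rigidity. No rigidity criterion, Schur complement or leader–follower case analysis is needed.

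**Index Terms:** Affine formations, vertex addition, universal rigidity, stress matrix.

## I. Introduction

Affine formation control steers a group of agents to an affine image of a nominal configuration by a linear law whose gains form a stress matrix [1], [2]. For the law to work, this matrix should be positive semidefinite of maximal rank, and its follower block should be nonsingular. When an agent joins the group, both the graph and the gains have to be extended.

Following work on growing tensegrity frameworks [3], Li et al. treat this step in their vertex addition theorem [4, Theorem 1]. Their proof takes an initial stress matrix from [5] and adds a rank-one term. It then intersects two null spaces to find the rank and invokes the rigidity criterion of [6]. Finally, it handles the follower block by Schur complements in four cases. A similar case analysis is used for matrix-valued weights in [7].

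Another proof can be assembled from earlier rigidity theory. Lateration frameworks in general position are universally rigid [8]. Trilateration shows this quickly, but supplies no gains. Alfakih, Taheri and Ye [5] obtain the gains by constructing a matrix of maximal rank and then "purifying" it, cancelling its non-edge entries column by column. Ratmanski [9] obtains them by attaching frameworks, using infinitesimal rigidity and an eigenvalue perturbation. On each of these routes, the stress and the rigidity need separate arguments.

This paper derives both from one induction. Its contributions are as follows.

1. We let the non-edge entries take arbitrary prescribed values. This freedom survives a vertex addition, and it gives universal rigidity through one inequality. The induction starts from the zero matrix, so no preliminary construction is needed.
2. We recover the full theorem of [4], including the properties of its update for every positive scaling parameter. We also obtain a stress matrix supported on the stated graph when the parents of the new vertex are not pairwise adjacent. In that case the update of [4] uses additional edges.

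The vector used in the inductive step is the purification vector of [5, Section 3.1]. The energy identity is Connelly's [10], and the link between spanning leaders and the follower block is Zhao's [2]. Testing rigidity through affine dependencies and non-edges also appears in Alfakih's work [11]. What appears to be new is the induction hypothesis, together with its direct application to the changes in squared distances.

Section II fixes the definitions. Section III states the theorem and gives the construction, and Section IV considers frameworks without a lateration subgraph. Section V concludes. The proof is in Appendix I and uses none of the cited results.

**Notation:** We write $A\succeq0$ if $A$ is symmetric positive semidefinite (PSD), and $A\succ0$ if it is positive definite. For $p_i\in\mathbb R^d$, put $\bar p_i=[p_i^T,\,1]^T$.

## II. Problem Formulation

### A. Affine Formation

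A *framework* $(\mathcal G,p)$ consists of a simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ vertices and a point $p_i\in\mathbb R^d$ for each $i\in\mathcal V$. It is in *general position* if any $d+1$ of its points are affinely independent. A *non-edge* is a pair of distinct nonadjacent vertices.

Given another configuration $q$ in any $\mathbb R^D$, put

$$
\Delta_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2 . \tag{1}
$$

The framework is *universally rigid* if, for all $D$ and $q$, the vanishing of $\Delta$ on the edges implies $\Delta=0$.

The affine functions on the configuration form the space

$$
\mathcal L(p)=\{(c^T\bar p_i)_{i\in\mathcal V}: c\in\mathbb R^{d+1}\}.
$$

An *affine dependency* is a vector $\phi$ with $\sum_i\phi_i\bar p_i=0$. A *stress matrix* is a symmetric matrix $\Omega$ that annihilates $\mathcal L(p)$ and vanishes on the non-edges. Its edge weights are $\varpi_{ij}=-\Omega_{ij}$.

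We call a matrix $\Omega$ *admissible* for $p$ if

$$
\Omega\succeq0\quad\text{and}\quad\operatorname{null}(\Omega)=\mathcal L(p).
$$

This notion does not involve the graph. If the points affinely span $\mathbb R^d$, then $\dim\mathcal L(p)=d+1$. The admissible stress matrices are then exactly the PSD stress matrices of rank $n-d-1$.

The vertices are divided into leaders and followers, and $\Omega_{ff}$ denotes the principal submatrix indexed by the followers.

**Definition 1 (Affine localizability [2]).** The framework is *affinely localizable* if any two affine images of $p$ that agree at the leaders also agree at the followers.

### B. Problem Statement

A *vertex addition* introduces a vertex $u$ at a point $p_u\in\mathbb R^d$ and joins it to a set $\mathcal P\subseteq\mathcal V$ of $d+1$ *parents*. No other edge is added, and $u$ is a follower. The result is denoted by $(\mathcal G^+,p^+)$. A *$(d+1)$-lateration graph* is a graph obtained from the complete graph on $d+1$ vertices by successive vertex additions.

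**Assumption 1.** The framework $(\mathcal G,p)$ is in general position in $\mathbb R^d$, the graph $\mathcal G$ has a spanning $(d+1)$-lateration subgraph, and the leaders affinely span $\mathbb R^d$.

All three conditions are imposed in [4]. That paper also assumes that the initial framework is universally rigid and affinely localizable, and that $p^+$ is in general position. Theorem 1 below does not need these further assumptions.

**Problem 1 (Vertex Addition).** Under Assumption 1, show that $(\mathcal G^+,p^+)$ is universally rigid and affinely localizable, and equip it with an admissible stress matrix whose follower block is positive definite.

## III. Construction of Affine Frameworks in $\mathbb R^d$

As in [4], we list $u$ last and consider matrices of the form

$$
\Omega^+=\begin{bmatrix}\Omega&0\\0&0\end{bmatrix}+s\,\phi\phi^T . \tag{2}
$$

**Theorem 1.** Under Assumption 1, let $(\mathcal G^+,p^+)$ be obtained by any vertex addition. Let $s>0$, and let $\phi\ne0$ be an affine dependency of $p^+$ supported on $\mathcal P\cup\{u\}$.

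(a) The framework $(\mathcal G^+,p^+)$ is universally rigid and affinely localizable.

(b) For every admissible $\Omega$, the matrix (2) satisfies $\Omega^+\succeq0$, $\operatorname{rank}(\Omega^+)=n-d$ and $\Omega^+_{ff}\succ0$.

(c) For some admissible $\Omega$, the matrix (2) is a stress matrix of $(\mathcal G^+,p^+)$. If the parents are pairwise adjacent, every admissible stress matrix $\Omega$ of $(\mathcal G,p)$ has this property.

For $d=2$, part (a) gives the conclusion of [4, Theorem 1], and part (b) gives the three matrix properties proved in the appendix of [4]. The case $d=3$ gives their spatial version. The parents are arbitrary, so they may be chosen among the vertices that $u$ perceives.

The proof rests on the following property.

**Definition 2.** A framework is *tunable* if, for every symmetric matrix $M$ indexed by its vertices, some admissible matrix agrees with $M$ on all non-edges.

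To match $M$ on the non-edges at $u$, we use an affine dependency $\psi$ of $p^+$ with

$$
\psi_u=1,\qquad \psi_i=M_{iu}\quad(i\in\mathcal V\setminus\mathcal P). \tag{3}
$$

It exists whenever the parents are affinely independent. Indeed, the vectors $\bar p_i$ with $i\in\mathcal P$ then form a basis of $\mathbb R^{d+1}$, so $\sum_i\psi_i\bar p_i=0$ can be solved for the remaining entries. For $M=0$, this is the vector $\phi$ of Theorem 1, up to scale. Appendix I uses (3) to show that vertex addition preserves tunability, and then deduces the theorem.

**Remark 1.** In [4], $\Omega$ is always a stress matrix of $(\mathcal G,p)$. If $p^+$ is in general position and two parents $i,j$ are nonadjacent, this choice gives $\Omega^+_{ij}=s\phi_i\phi_j\ne0$. Thus $\Omega^+$ is a stress matrix only after the missing edges between parents are inserted. Parts (a) and (c) need no such edges. However, the choice in (c) may then change weights far from $u$.

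**Example 1.** Place vertices $1,\dots,5$ at $(-1,3)$, $(1,3)$, $(0,2)$, $(-2,-1)$ and $(2,-1)$. Let $1,2,3$ be the leaders, and let $\{4,5\}$ be the only non-edge. Add $u=6$ at the origin with parents $3,4,5$, taking $s=1$ and $\phi=[0,0,-1,-1,-1,3]^T$.

Since $\phi_4\phi_5=1$, we prescribe $\Omega_{45}=-1$. This is achieved by $\Omega=aa^T+bb^T$, where $a=[2,-2,0,-1,1]^T$ and $b=[1,5,-8,2,0]^T$ are affine dependencies. Then

$$
\Omega^+=\begin{bmatrix}
5&1&-8&0&2&0\\
1&29&-40&12&-2&0\\
-8&-40&65&-15&1&-3\\
0&12&-15&6&0&-3\\
2&-2&1&0&2&-3\\
0&0&-3&-3&-3&9
\end{bmatrix}.
$$

This matrix vanishes on the non-edges $\{4,5\}$, $\{1,6\}$ and $\{2,6\}$. The leading principal minors of its follower block are $6$, $12$ and $36$.

## IV. Extension Beyond Lateration Graphs

Other operations on a formation, such as edge deletion, may destroy the lateration subgraph. Parts (a) and (b) still hold if the old framework is known to be universally rigid, and then no induction is needed.

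**Corollary 1.** Let $(\mathcal G,p)$ be universally rigid, let its leaders affinely span $\mathbb R^d$, and let the parents be affinely independent. Then Theorem 1(a) and (b) hold without Assumption 1.

*Proof.* Let $q$ have the same edge lengths as $(\mathcal G^+,p^+)$. Then $\Delta$ can be nonzero only on the pairs $\{i,u\}$ with $i\in\mathcal V\setminus\mathcal P$. Take $\psi$ from (3) with $M=\Delta$. Since $\sum_i\psi_i=0$ and $\sum_i\psi_ip_i=0$,

$$
\sum_{i,j}\Delta_{ij}^2=\sum_{i,j}\psi_i\psi_j\Delta_{ij}=-2\Big\|\sum_i\psi_iq_i\Big\|^2\le0 .
$$

Hence $\Delta=0$. The proofs of localizability and of (b) in Appendix I use only the stated conditions on leaders and parents. ∎

## V. Conclusion

Vertex addition with affinely independent parents preserves the freedom to prescribe the non-edge entries of an admissible matrix. Under Assumption 1, this yields the vertex addition theorem of [4] in every dimension, together with a stress matrix on the stated graph. The deletion results of [4] are not treated here. A natural next question is how few old weights must change when the parents are not pairwise adjacent.

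## Appendix I. The Proof of Theorem 1

**Lemma 1.** Consider a vertex addition with affinely independent parents.

(i) If $\Omega$ is admissible for $p$, $s>0$, and $\phi$ is any affine dependency of $p^+$ with $\phi_u\neq0$, then the matrix (2) is admissible for $p^+$.

(ii) If $(\mathcal G,p)$ is tunable, then so is $(\mathcal G^+,p^+)$.

*Proof.* (i) Write $x_{\mathcal V}$ for the restriction of $x\in\mathbb R^{n+1}$ to $\mathcal V$. Then

$$
x^T\Omega^+x=x_{\mathcal V}^T\Omega x_{\mathcal V}+s(\phi^Tx)^2\ge0 .
$$

The first term vanishes exactly when there is a $c$ with $x_i=c^T\bar p_i$ for all $i\in\mathcal V$. In that case $\phi^Tx=\phi_u(x_u-c^T\bar p_u)$. So the sum vanishes exactly when $x\in\mathcal L(p^+)$.

(ii) Given $M$, take $\psi$ from (3). Choose an admissible $\Omega$ that agrees with $M-\psi\psi^T$ on the non-edges of $\mathcal G$. By (i), the matrix

$$
\begin{bmatrix}\Omega&0\\0&0\end{bmatrix}+\psi\psi^T
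$$

is admissible. It agrees with $M$ on the non-edges of $\mathcal G$ by the choice of $\Omega$, and on the non-edges at $u$ by (3). ∎

*Proof of Theorem 1.* A complete graph on $d+1$ affinely independent points is tunable, because it has no non-edges and the zero matrix is admissible. Inserting edges preserves tunability. By Assumption 1 and Lemma 1(ii), both $(\mathcal G,p)$ and $(\mathcal G^+,p^+)$ are therefore tunable.

**The proof of (a):** Let $q$ have the same edge lengths as $(\mathcal G^+,p^+)$, and let $Q$ be the matrix with rows $q_i^T$. Choose $S$ admissible for $p^+$ that agrees with $\Delta$ on the non-edges. Since $\Delta$ vanishes elsewhere,

$$
\sum_{i,j}\Delta_{ij}^2=\sum_{i,j}S_{ij}\Delta_{ij}=-2\operatorname{tr}(Q^TSQ)\le0 .
$$

The second equality follows by expanding (1) and using $\sum_jS_{ij}=0$ and $\sum_jS_{ij}p_j=0$. Hence $\Delta=0$, which proves universal rigidity. Affine localizability holds because an affine map is determined by its values at the affinely spanning leaders.

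**The proof of (b):** The parents are affinely independent, so $\phi_u\ne0$. By Lemma 1(i), $\Omega^+$ is admissible, and thus PSD of rank $(n+1)-(d+1)=n-d$. A nonzero vector $x$ that vanishes at the leaders is not in $\mathcal L(p^+)$, so $x^T\Omega^+x>0$. This says that $\Omega^+_{ff}\succ0$.

**The proof of (c):** Choose an admissible $\Omega$ with $\Omega_{ij}=-s\phi_i\phi_j$ on the non-edges of $\mathcal G$. The admissible matrix $\Omega^+$ vanishes on these pairs. It also vanishes on each non-edge $\{i,u\}$, since $\phi_i=0$ there. So it is a stress matrix. If the parents are pairwise adjacent, all the prescribed values are zero, and any admissible stress matrix $\Omega$ will do. ∎

## References

[1] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, no. 10, pp. 2877–2891, 2016.

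[2] S. Zhao, "Affine formation maneuver control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 63, no. 12, pp. 4140–4155, 2018.

[3] Q. Yang, M. Cao, and B. D. O. Anderson, "Growing super stable tensegrity frameworks," *IEEE Trans. Cybern.*, vol. 49, no. 7, pp. 2524–2535, 2019.

[4] H. Li, H. Chen, X. Wang, Z. Li, and L. Shen, "Distributed framework construction for affine formation control," *IEEE Trans. Autom. Control*, vol. 71, no. 1, pp. 243–258, 2026. Our numbering and comments refer to arXiv:2501.01817.

[5] A. Y. Alfakih, N. Taheri, and Y. Ye, "On stress matrices of $(d+1)$-lateration frameworks in general position," *Math. Program.*, vol. 137, 2013. Our section number refers to the preprint "Toward the universal rigidity of general frameworks," arXiv:1009.1185.

[6] A. Y. Alfakih and Y. Ye, "On affine motions and bar frameworks in general position," *Linear Algebra Appl.*, vol. 438, 2013; arXiv:1009.3318.

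[7] T. He and G. Jing, "Distributed non-uniform scaling control of multi-agent formation with dynamic agent joining," arXiv:2605.29191, 2026.

[8] Z. Zhu, A. M.-C. So, and Y. Ye, "Universal rigidity and edge sparsification for sensor network localization," *SIAM J. Optim.*, vol. 20, no. 6, 2010.

[9] K. Ratmanski, "Universally rigid framework attachments," arXiv:1011.4094, 2010.

[10] R. Connelly, "Rigidity and energy," *Invent. Math.*, vol. 66, pp. 11–33, 1982.

[11] A. Y. Alfakih, "On the dual rigidity matrix," *Linear Algebra Appl.*, vol. 428, 2008.
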